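# Sharp Error Rates for Removing Impulse Noise with Convex Pairwise Cost-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately convex cost-functions with a translation-invariant pairwise regularization term can remove impulse noise from images with edges. A scene is sampled on an $n\times n$ grid with a uniformly random sub-pixel offset. Each pixel is then replaced, independently with probability $p<1/2$, by an arbitrary grey level. The error is the expected $\ell_1$ distance to the clean image, summed over all pixels. We show that weighted median filters, and cost-functions with bounded neighborhoods, can make errors of order $n$ on a disc. An $\ell_1$ data-fidelity term combined with a total variation on growing neighborhoods does better. Its error is $O(n^{2/3})$ on piecewise constant scenes with disjoint $C^2$ contours, which is the minimax order, and $O(n^{6/7})$ on piecewise $C^2$ scenes with corners and junctions but no cusps. The exponent $6/7$ is exact for the whole family: when the outliers are black, no choice of even convex data term, even convex potentials and neighborhood improves it on one shaded disc. A filter outside the family achieves $O(n^{2/3}\log n)$ on the same scenes.

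**Keywords:** impulse noise, outliers, $\ell_1$ data-fidelity, total variation, edge restoration, median filters, minimax rates

## 1. Introduction

Let $\Lambda=\{0,\dots,n-1\}^2$. Images are elements of $\mathbb R^\Lambda$, extended by zero to $\mathbb Z^2$. Given data $y\in[0,1]^\Lambda$, we study the minimizers $\hat x$ of

$$\mathcal F_y(x)=\sum_{i\in\Lambda}\psi(x_i-y_i)+\frac12\sum_{i\in\mathbb Z^2}\sum_{e\in\mathcal N}\varphi_e(x_i-x_{i+e}) \tag{1}$$

under two assumptions.

*H1.* The function $\psi:\mathbb R\to\mathbb R$ is convex and even, and $\psi(t)>\psi(0)$ for $t\ne0$.

*H2.* The set $\mathcal N\subset\mathbb Z^2\setminus\{0\}$ is finite and symmetric. Each $\varphi_e=\varphi_{-e}:\mathbb R\to\mathbb R$ is convex and even, with $\varphi_e(0)=0$.

Minimizers exist, and truncation shows that they take values in $[0,1]$.

Nikolova [16] proposed to remove impulse noise with $\psi(t)=|t|$ and an edge-preserving potential.¹ She proved that exact fitting of data entries is locally stable, and that enlarging a detected outlier does not change the result. In her experiments the method restored edges better than order-statistic filters, with up to 45% of corrupted pixels. Her analysis does not bound the distance from $\hat x$ to the original image. We ask how small this distance can be made by the best cost-function (1), and whether the advantage over median filters can be proved.

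A *scene* is a Borel function $f^0:\mathbb R^2\to[0,1]$ of bounded variation that vanishes outside $[0,1)^2$. We put $f(u)=f^0(u/n)$ and generate data as follows.

*I1.* The original image is $x^*_i=f(i+s)$, where the offset $s$ is uniform on $[0,1)^2$.²

*I2.* Each pixel of $\Lambda$ belongs to the set $S$ of outliers with probability $p\in(0,1/2)$, independently of the other pixels and of $s$. We write $\delta=1-2p$.

*I3.* We have $y_i=x_i^*$ for $i\notin S$. The values on $S$ are arbitrary in $[0,1]$, and may depend on $f$, $s$ and $S$.

The error of an estimate is $\Delta=\mathbb E\|\hat x-x^*\|_1$, without normalization. The ingredients of (1) may depend on $n$, $p$ and the scene, but not on $s$ or on the noise. If the minimizer is not unique, any measurable choice is allowed.

We consider two kinds of scenes.

- A scene is a *cartoon* if there is a finite union $\Gamma$ of compact embedded $C^2$ arcs with the following properties. The arcs meet only at endpoints, and at nonzero angles. On each component of $\mathbb R^2\setminus\Gamma$, the scene agrees with a $C^2$ function on $\mathbb R^2$ whose first and second derivatives are bounded.
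- A scene belongs to the class $\mathcal S_\kappa$ of *flat scenes* if it is piecewise constant, it jumps across disjoint closed $C^2$ curves of total length at most $\kappa$, and the unit normal pointing to the brighter side is $\kappa$-Lipschitz on the union of these curves.

The table summarizes our results for fixed $p$ and $\kappa\ge5$. Upper bounds hold for all outlier values, with constants that depend on $p$ and on $\kappa$ or the cartoon. Lower bounds hold for some scene of the class, with all outliers equal to $0$.

| Method | Flat scenes | Cartoons |
|---|---|---|
| Weighted median, any window | at least $cn$ | at least $cn$ |
| Cost-function (1), bounded $\mathcal N$ | at least $cn$ | at least $cn$ |
| Best cost-function (1) | order $n^{2/3}$ | order $n^{6/7}$ |
| Best estimator | order $n^{2/3}$ | at most $Cn^{2/3}\log n$ |

The third row is the main result. An edge crosses about $n$ pixels. Thus, even with 49% of outliers, a convex cost-function restores all but a vanishing fraction of the pixels along a curved edge. On flat scenes it is optimal among all estimators. On cartoons, every cost-function (1) misses the optimal error by a power of $n$.

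Several earlier results are related. Chan and Esedoḡlu [5] showed that the continuous $\ell_1$ total variation model preserves smooth noiseless shapes exactly. Hohage and Werner [10] gave rates for $\ell_1$ data-fidelity when the corrupted set has small measure. Under additive noise, known bounds on the total squared error of total variation estimators are of order $n$, up to logarithms, for general images with edges [11, 14]. Smaller bounds are known for rectangles aligned with the grid [6, 17]. Arias-Castro and Donoho [2] obtained total squared errors of order $n^{4/3}$ for median filters and $n^{8/7}$ for two-scale medians, also under additive noise. The exponent $2/3$ is classical for $C^2$ boundaries observed at $n^2$ random points [13, 15], and is reached up to logarithms by wedgelets in Gaussian noise [8]. We know of no earlier bound of order $o(n)$ for a cost-function (1) on curved edges, and of no lower bound that covers all such cost-functions.

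Our proofs use several known ideas: decomposition into level sets [5, 7], Bregman distances [4], the matching argument of monotonicity testing [9], and bump perturbations of a boundary [13]. Neighborhoods made of primitive lattice vectors were used in [3] to approximate Euclidean length, and the same vectors underlie Jarník's construction of convex curves with many lattice points [12].

Section 2 gives the cost-function and its error bounds. Section 3 shows that no cost-function (1) does better, and Section 4 compares with other methods. All proofs are in the Appendix.

## 2. Restoration Below the Pixel Scale

### 2.1. The Cost-Function

For $R\ge10$, let $\mathcal P_R$ be the set of vectors $e\in\mathbb Z^2$ with coprime coordinates and Euclidean length $|e|\le R$. We minimize

$$\mathcal F_y(x)=\|x-y\|_1+\beta\mathcal Q(x),\qquad \mathcal Q(x)=\frac12\sum_{i\in\mathbb Z^2}\sum_{e\in\mathcal P_R}\frac{|x_i-x_{i+e}|}{|e|},\qquad \beta=90R. \tag{2}$$

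This function satisfies H1 and H2. It can be minimized exactly in polynomial time by graph cuts [7].

### 2.2. An Error Bound for Every Scene

Write the derivative of $f$ as $Df=\nu_f|Df|$ with $|\nu_f|=1$, and let $V(f)=|Df|(\mathbb R^2)$. Define

$$\mathcal E_\rho(f)=\min_\zeta\int(1-\zeta\cdot\nu_f)\,d|Df|, \tag{3}$$

where $\zeta:\mathbb R^2\to\mathbb R^2$ ranges over the $(1/\rho)$-Lipschitz fields with $|\zeta|\le1$. The minimum exists by the Arzelà–Ascoli theorem. It measures how far the orientation of $f$ is from being regular at a scale of $\rho$ pixels.

**Theorem 1.** *Let $\mathcal F_y$ be as in* (2), *and put $\rho=14400R^3/\delta$. For every scene there is a random variable $\Theta$, depending only on $s$ and $S$, such that*

$$\frac\delta4\|x-x^*\|_1\le\mathcal F_y(x)-\mathcal F_y(x^*)+\Theta \tag{4}$$

*for all $x\in[0,1]^\Lambda$ and all $y$ satisfying* I3. *Moreover, with absolute constants $C,c>0$,*

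$$\mathbb E\,\Theta\le\frac C\delta\Big(R^3\mathcal E_\rho(f)+\frac{V(f)}R+n^2e^{-c\delta^2R^2}\Big). \tag{5}$$

*In particular, every minimizer satisfies $\|\hat x-x^*\|_1\le4\Theta/\delta$.*

Two lemmas underlie the theorem. The first says that, up to a linear term too small to compete with the data, $\beta\mathcal Q$ is a penalty against local decrease in the direction $\zeta$.

**Lemma 1.** *Let $\rho$ be as in Theorem* 1, *and let $\zeta$ attain* (3). *For each $s$ there are numbers $z_e(i)\in[-1,1]$ such that*

$$\mathcal D(x)=\beta\sum_{i\in\mathbb Z^2}\sum_{e\in\mathcal P_R}\frac{1+z_e(i)}{|e|}\,(x_i-x_{i+e})_+$$

*has the following properties.*

(a) *$\mathcal D(x)=\beta\mathcal Q(x)+\langle g,x\rangle$ for some $g$ with $\|g\|_\infty\le\delta/4$.*

(b) *$\mathbb E\,\mathcal D(x^*)\le C\big(R^3\mathcal E_\rho(f)+V(f)/R\big)$.*

(c) *Every square of pixels of diameter at most $R$ admits a unit vector $\nu$, of irrational slope, such that $z_e(i)\ge-1/2$ whenever $i$ and $i+e$ lie in the square and $e\cdot\nu>0$.*

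The second says that this penalty controls the distance to a digital half-plane. It is the reason for the weights $1/|e|$.

**Lemma 2.** *Let $G$ be a square of pixels of diameter at most $R$, and let $\nu$ have irrational slope. For $E\subset\mathbb Z^2$, let $I(E)$ be the sum of $R/|e|$ over all $(i,e)$ with $e\in\mathcal P_R$, $e\cdot\nu>0$, $i\in E\cap G$ and $i+e\in G\setminus E$. Then some set $H=\{i\in G:i\cdot\nu>a\}$ satisfies $|(E\cap G)\triangle H|\le2I(E)$.*

Locally, therefore, the noise can only shift a half-plane with a prescribed normal. This is a one-dimensional change-point problem. Its expected cost is bounded for each square that meets an edge, although the edge crosses about $R$ pixels of that square.

### 2.3. Flat Scenes and Cartoons

**Lemma 3.** *If $f^0\in\mathcal S_\kappa$, then $\mathcal E_\rho(f)=0$ for $\rho\le n/\kappa$. If $f^0$ is a cartoon, then $\mathcal E_\rho(f)\le C(f^0)\rho$ for all $\rho>0$.*

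**Theorem 2.** *Assume* I1–I3, *and let $\hat x$ minimize* (2).

(a) *Let $R=(\delta n/(14400\kappa))^{1/3}$. For $n\ge n_0(p,\kappa)$, every scene in $\mathcal S_\kappa$ satisfies $\Delta\le C(p,\kappa)\,n^{2/3}$. If the scene takes only the values $0$ and $1$, a bound of the same form holds for $\mathbb E\,|\{i:\hat x_i\ne x_i^*\}|$.*

(b) *Let $R=n^{1/7}$. For all sufficiently large $n$, every cartoon satisfies $\Delta\le C(p,f^0)\,n^{6/7}$.*

For binary flat scenes, the outlier detector $\{i:\hat x_i\ne y_i\}$ of [16] thus differs from the set of altered pixels in $O(n^{2/3})$ places on average.

*Remark 1.* The potential may be smooth. Replace $|t|$ in $\mathcal Q$ by $\sqrt{\alpha+t^2}-\sqrt\alpha$. On $[0,1]^\Lambda$ this changes $\mathcal F_y$ by at most $C\sqrt\alpha\,n^2R^2$. By (4), both bounds on $\Delta$ in Theorem 2 remain valid when $\alpha\le n^{-4}$.

## 3. Limits of Convex Cost-Functions

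In this section $\mathcal F_y$ is any cost-function satisfying H1 and H2, and all outliers are equal to $0$. Let $\Omega$ be the closed disc with center $o=(n/2,n/2)$ and radius $r=n/4$. We use two test scenes,

$$f=\mathbf 1_\Omega\quad\text{(the flat disc)},\qquad f(u)=\mathbf 1_\Omega(u)\Big(\frac78+\frac{|u-o|^2}{8r^2}\Big)\quad\text{(the shaded disc)}.$$

Both come from fixed cartoons, and the first from a scene in $\mathcal S_5$.

### 3.1. Fluxes at a Minimum

Multiply $\mathcal F_y$ by a constant so that the right derivative of $\psi$ at $1/4$ equals $1$. Let $w_e\ge0$ be the right derivative of $\varphi_e$ at $1/4$. At a minimizer $\hat x$ there are fluxes $J_e(i)\in\partial\varphi_e(\hat x_i-\hat x_{i+e})$, with $J_{-e}(i+e)=-J_e(i)$, such that

$$\sigma_i:=\sum_{e\in\mathcal N}J_e(i)\in\partial\psi(y_i-\hat x_i)\qquad(i\in\Lambda). \tag{6}$$

Consequently, for every $U\subset\Lambda$,

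$$\sum_{i\in U}\sigma_i=\sum_{i\in U,\ i+e\notin U}J_e(i). \tag{7}$$

**Lemma 4.** *For either disc, $\hat x_j\le1/2$ whenever $j+s\notin\Omega$.*

### 3.2. Two Competing Requirements

Weak regularization leaves outliers in place along the edge.

**Proposition 1.** *Put $\Sigma=\sum_{e\in\mathcal N}\min(w_e,1)/|e|$. For either disc and $n\ge8$, we have $\Delta\ge cpn/(1+\Sigma)$. In particular, $\Delta\ge cpn/R$ if $|e|\le R$ for all $e\in\mathcal N$, where $R\ge1$.*

Strong regularization flattens the bright rim of the shaded disc.

**Proposition 2.** *Let $n$ exceed an absolute constant, and put $L=4n^{3/7}$. If $\Delta\le n^{6/7}$ for the shaded disc, then*

$$W:=\sum_{e\in\mathcal N}w_e\min(|e|,L)\le104L.$$

Together they match Theorem 2(b).

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let the scene be the shaded disc, and let all outliers be $0$. Then every cost-function* (1) *satisfying* H1 *and* H2 *has*

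$$\Delta\ge c\,p\,n^{6/7}.$$

## 4. Comparison with Other Methods

### 4.1. Filters

A *weighted median filter* returns at $i$ a median of the values $y_{i+e}$, with fixed nonnegative weights on finitely many $e\in\mathbb Z^2$, possibly including $e=0$. A *filter of radius $R$* returns a fixed measurable function of $(y_{i+e})_{|e|\le R}$. The second class includes permutation-weighted and decision-based filters with a fixed window.

**Proposition 3.** *Take the flat disc, with all outliers equal to $0$ and $n\ge8$. Every weighted median filter has $\Delta\ge cp^4n$. Every filter of radius $R$, with $1\le R\le(n/128)^{1/3}$, has $\Delta\ge cpn/R$.*

### 4.2. Arbitrary Estimators

The next statement is the usual boundary lower bound [13], adapted to a shifted grid.

**Proposition 4.** *Let all outliers be $0$, and let $n$ exceed an absolute constant. Every estimator, even one that knows $s$ and $S$, has $\Delta\ge cpn^{2/3}$ for some binary scene in $\mathcal S_5$.*

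To see that Theorem 3 is not a limit on the available information, we apply the wedgelet idea [8] to each level set. Tile $\mathbb Z^2$ by squares $B$ of side $m=\lfloor n^{1/3}\rfloor$. Let $B^+$ be the union of $B$ and the eight squares around it. Among the traces of half-planes on $B^+$, let $H_t$ be one closest to $\{y>t\}\cap B^+$ in symmetric difference, with ties broken by a fixed rule. Put $\tilde x_i=\int_0^1\mathbf 1_{H_t}(i)\,dt$ for $i\in B\cap\Lambda$.

**Proposition 5.** *Under* I1–I3, *every cartoon satisfies $\mathbb E\|\tilde x-x^*\|_1\le C(p,f^0)\,n^{2/3}\log n$ for large $n$.*

### 4.3. Interpretation of the Results

*The advantage over filters.* Theorem 2 and Proposition 3 confirm the advantage over weighted medians observed in [16], by a factor $n^{1/3}$ on flat scenes. It requires large neighborhoods. With the four or eight nearest neighbors, Proposition 1 gives an error of order at least $n$. On flat scenes, the optimal error needs a radius of order at least $n^{1/3}$.

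*The exponent $6/7$.* In (2), a unit length of edge costs about $L=R^3$. This stiffness reduces the effect of the noise to $n/L^{1/3}$. It also alters shading over a distance $L$, at a cost $L^2$. The two effects balance at $L=n^{3/7}$. Theorem 3 shows that no other data term or potential avoids this trade-off.

*Scope.* The results are asymptotic. The constants are large, and we report no experiments. Theorem 3 does not cover non-convex potentials, weights that depend on position or on the data, or terms that couple more than two pixels, such as the isotropic total variation.

## Appendix

Constants $C,c>0$ are absolute unless stated otherwise. We write $\hat e=e/|e|$ and $T(t)=\max(-1,\min(1,t))$.

By I1, $\mathbb E\sum_i\Phi(i+s)=\int\Phi$ for every measurable $\Phi\ge0$. If $\nu$ is uniform on the unit circle and $e\in\mathbb Z^2\setminus\{0\}$, then

$$\mathbb P(|e\cdot\nu|\le\tau)\le\frac\tau{|e|},\qquad\text{and also}\qquad\sum_{0<|e|\le M}\frac1{|e|}\le8M. \tag{8}$$

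Two non-parallel vectors of $\mathcal P_R$ have determinant at least $1$ in absolute value, so their angle is at least $R^{-2}$. Hence, for every unit vector $\nu$ and $a>0$,

$$|\mathcal P_R|\le2\pi R^2,\qquad|\{e\in\mathcal P_R:|\hat e\cdot\nu|\le a\}|\le2+2\pi aR^2. \tag{9}$$

**Proof of Lemma 1:** Put

$$\chi(v)=\min\{1,(4|v|-1)_+\},\qquad h_e(v)=\chi(v)\,T(R^2v\cdot\hat e),\qquad z_e(i)=h_e\big(\zeta(i+s+e/2)\big).$$

Then $z_{-e}(i+e)=-z_e(i)$.

(a) By this antisymmetry, the identity holds with $g_i=\beta\sum_ez_e(i)/|e|$. Let $v=\zeta(i+s)$ and $v_e=\zeta(i+s+e/2)$, so that $|v_e-v|\le|e|/(2\rho)$. Since $h_{-e}(v)=-h_e(v)$,

$$g_i=\beta\sum_e\frac{h_e(v_e)-h_e(v)}{|e|}.$$

We split the numerator as

$$\big(\chi(v_e)-\chi(v)\big)T(R^2v_e\cdot\hat e)+\chi(v)\big(T(R^2v_e\cdot\hat e)-T(R^2v\cdot\hat e)\big).$$

The first term is at most $2|e|/\rho$ in absolute value. The second is at most $R^2|e|/(2\rho)$, and it vanishes unless $|v|>1/4$ and $|v\cdot\hat e|\le2R^{-2}$. By (9), at most $53$ vectors $e$ satisfy these conditions. Therefore

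$$|g_i|\le\beta\,(4\pi+27)R^2/\rho\le3600R^3/\rho=\delta/4.$$

(b) With $b=x_{i+e}-x_i$, antisymmetry gives

$$\mathcal D(x)=\frac\beta2\sum_{i,e}\frac{|b|-z_e(i)\,b}{|e|}.$$

Take $x=x^*$ and average over $s$. The sum over $i$ becomes an integral over $u$, with $b=f(u+e)-f(u)$. For almost every $u$, this difference is the integral over $[u,u+e]$ of the derivative of the restriction of $f$ to that line. These derivatives integrate over parallel lines to $\hat e\cdot Df$ [1, Section 3.11]. Since $b\mapsto|b|-zb$ is sublinear, Fubini's theorem gives

$$\mathbb E\,\mathcal D(x^*)\le\frac\beta2\int\sum_e\ \sup_{|u'-u|\le R/2}\Big(|\hat e\cdot\nu_f(u)|-h_e(\zeta(u'))\,\hat e\cdot\nu_f(u)\Big)\,d|Df|(u).$$

Fix $u$ and put $a=|\zeta(u)-\nu_f(u)|+R^{-2}$. Then $|\zeta(u')-\nu_f(u)|\le a$.

If $|\hat e\cdot\nu_f|>2a$, then $a<1/2$, so $\chi(\zeta(u'))=1$ and $h_e(\zeta(u'))=\operatorname{sign}(\hat e\cdot\nu_f)$. The summand is then zero. Each remaining summand is at most $4a$, and by (9) there are at most $15aR^2$ of them. Finally, $a^2\le4(1-\zeta\cdot\nu_f)+2R^{-4}$. Integration proves (b).

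(c) Let $v=\zeta(i_0+s)$ for a pixel $i_0$ of the square. Choose $\nu$, from a fixed countable dense set of directions of irrational slope, so that $e\cdot\nu>0$ implies $e\cdot v\ge0$ for all $e\in\mathcal P_R$. Any direction close enough to that of $v$ works, and any direction works if $v=0$. If $i$ and $i+e$ lie in the square and $e\cdot\nu>0$, then

$$R^2\zeta(i+s+e/2)\cdot\hat e\ge-R^3/\rho\ge-1/2.$$

Hence $z_e(i)\ge-1/2$. ∎

**Proof of Lemma 2:** Call $(i,j)\in G^2$ an inversion if $i\in E$, $j\notin E$ and $i\cdot\nu<j\cdot\nu$. Take a maximal family of disjoint inversions, and let $k$ be its size. No inversion remains after its $2k$ pixels are deleted. So $E$ agrees on the remaining pixels with a set $H$ of the required form. It suffices to show that $k\le I(E)$.

For an inversion $(i,j)$, the vector $j-i$ is a positive multiple of some $e\in\mathcal P_R$ with $e\cdot\nu>0$. Somewhere between $i$ and $j$, a step $e$ leaves $E$, and this step contributes $R/|e|$ to $I(E)$. The line through $i$ and $j$ contains at most $1+R/|e|\le2R/|e|$ pixels of $G$. It therefore carries at most $R/|e|$ inversions of the family. Distinct lines give distinct steps, so summing over lines yields $k\le I(E)$. ∎

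**Proof of Theorem 1:** Fix $s$ and $t\in(0,1)$. Put $E=\{x>t\}$, $E^*=\{x^*>t\}$, $Y=\{y>t\}$ and $A=E\triangle E^*$. We identify sets with their indicator functions. Define

$$\xi_i=2\cdot\mathbf 1_S(i)-1+\tfrac34\delta,\qquad\xi(A)=\sum_{i\in A}\xi_i.$$

Since $Y\triangle E^*\subset S$,

$$|E\triangle Y|-|E^*\triangle Y|\ge|A|-2|A\cap S|=\tfrac34\delta|A|-\xi(A).$$

Lemma 1(a) then gives

$$\mathcal F_Y(E)-\mathcal F_Y(E^*)\ge\tfrac\delta2|A|-\xi(A)+\mathcal D(E)-\mathcal D(E^*). \tag{10}$$

*Reduction to half-planes.* Tile $\mathbb Z^2$ by squares $B$ of side $m=\lfloor R/5\rfloor\ge2$, and keep those that meet $\Lambda$. The union $B^+$ of $B$ and the eight squares around it has diameter at most $R$. Order $B^+$ by the vector $\nu$ of Lemma 1(c), and let $I_B$ be the corresponding function of Lemma 2.

A pair counted in $I_B(E)$ contributes at least $45R/|e|$ to $\mathcal D(E)$, and it lies in at most nine squares $B^+$. Hence

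$$\sum_BI_B(E)\le\mathcal D(E)/5, \tag{11}$$

and the same holds for $E^*$.

Let $H$ and $H^*$ be the upper sets in $B^+$ that Lemma 2 assigns, by a fixed rule, to $E$ and $E^*$. The set $H^*$ does not depend on $x$, $y$ or $S$. Put $\bar I_B=I_B(E)+I_B(E^*)$. As $|\xi_i|\le2$,

$$\xi(A\cap B)\le\xi\big((H\triangle H^*)\cap B\big)+4\bar I_B,\qquad|H\triangle H^*|\le|A\cap B^+|+2\bar I_B. \tag{12}$$

Let $M_B\ge0$ be the maximum of $\xi((H'\triangle H^*)\cap B)$ over all upper sets $H'$ of $B^+$.

Call $B$ *active* if both $H^*$ and $B^+\setminus H^*$ have at least $m^2/2$ pixels. One corner square of $B^+$ lies entirely above $B$ in the order, and the opposite one lies entirely below. So an upper or lower set that meets $B$ has at least $m^2$ pixels. It follows that if $B$ is inactive and $H\triangle H^*$ meets $B$, then $|H\triangle H^*|\ge m^2/2$. For inactive $B$ we thus have

$$\xi\big((H\triangle H^*)\cap B\big)\le\Big(M_B-\frac{\delta m^2}{72}\Big)_++\frac\delta{36}|H\triangle H^*|.$$

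For active $B$ we use the bound $M_B$. Summing over $B$, with (11) and (12), we get

$$\xi(A)\le\tfrac\delta4|A|+\mathcal D(E)+\mathcal D(E^*)+N_t,$$

where

$$N_t=\sum_{B\text{ active}}M_B+\sum_B\Big(M_B-\frac{\delta m^2}{72}\Big)_+ .$$

Insert this in (10) and integrate over $t$. The terms $\|x-y\|_1$, $\mathcal Q$ and $\mathcal D$ are the integrals of their values on level sets. We obtain (4) with

$$\Theta=2\mathcal D(x^*)+\int_0^1N_t\,dt.$$

*The noise.* The $\xi_i$ are independent, have mean at most $-\delta/4$, and lie in an interval of length $2$. By Hoeffding's lemma, $\mathbb E\,e^{\delta\xi_i/2}\le1$. Given $s$, the variable $M_B$ is the larger of the maxima of two random walks, which run upward and downward from the threshold of $H^*$. The maximal inequality for supermartingales gives $\mathbb P(M_B\ge\tau\mid s)\le2e^{-\delta\tau/2}$. Therefore

$$\mathbb E(N_t\mid s)\le\frac4\delta\Big(|\{B\text{ active}\}|+n^2e^{-\delta^2m^2/144}\Big). \tag{13}$$

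*The number of active squares.* By (11), at most $\mathcal D(E^*)$ squares have $2I_B(E^*)\ge m^2/4$. In any other active square, both $E^*$ and its complement have at least $m^2/4$ pixels in $B^+$.

If each of these two sets contains a full row of $B^+$, then every column meets both. Otherwise one of them contains no full row, and each of the at least $m/12$ rows that it meets contains pixels of both. In either case, $B^+$ contains at least $m/12$ nearest-neighbor pairs separated by $E^*$.

Let $P(E^*)$ be the total number of such pairs in $\mathbb Z^2$. We have shown that

$$|\{B\text{ active}\}|\le\mathcal D(E^*)+108\,P(E^*)/m.$$

Moreover,

$$\mathbb E\int_0^1P(\{x^*>t\})\,dt=\sum_{e\in\{(1,0),(0,1)\}}\int|f(u+e)-f(u)|\,du\le2V(f).$$

Together with (13), Lemma 1(b) and $m\ge R/10$, this proves (5). ∎

**Proof of Lemma 3:** By Kirszbraun's theorem and projection onto the unit disc, a Lipschitz field with $|\zeta|\le1$ extends from any subset to $\mathbb R^2$ with the same bounds. For a flat scene, extend $\nu_f$ from the jump set. This gives the first claim.

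For a cartoon we work with $f^0$ and fix $\varepsilon\in(0,1]$. Let $\Gamma_0$ be the set of endpoints of the arcs. On each arc choose a continuous unit normal $\mathbf n$, and let $[f^0]$ be the jump in that direction. It is Lipschitz along the arc. Define

$$\zeta=T\big([f^0]/\varepsilon\big)\min\{1,\operatorname{dist}(u,\Gamma_0)/\varepsilon\}\,\mathbf n\quad\text{on }\Gamma,$$

$$\zeta=\frac{\nabla f^0}{(|\nabla f^0|^2+\varepsilon^2)^{1/2}}\quad\text{where }\operatorname{dist}(u,\Gamma)\ge\varepsilon .$$

In the rest of this proof, $C$ depends on $f^0$. The field is $(C/\varepsilon)$-Lipschitz on each arc, and on the part of each component where it is defined. If $u,u'$ lie on different arcs, the angle condition gives

$$\operatorname{dist}(u,\Gamma_0)+\operatorname{dist}(u',\Gamma_0)\le C|u-u'|.$$

All other pairs of points are at distance at least $\varepsilon$. So $\zeta$ is $(C/\varepsilon)$-Lipschitz, and we extend it to $\mathbb R^2$.

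Where $\operatorname{dist}(u,\Gamma)\ge\varepsilon$, we have $|\nabla f^0|-\zeta\cdot\nabla f^0\le\varepsilon$, and this quantity vanishes outside the unit square. On $\Gamma$, at distance at least $\varepsilon$ from $\Gamma_0$, we have $|[f^0]|-[f^0]\,\zeta\cdot\mathbf n\le\varepsilon$. The remaining sets have $|Df^0|$-measure at most $C\varepsilon$. Hence $\int(1-\zeta\cdot\nu_{f^0})\,d|Df^0|\le C\varepsilon$.

Take $\varepsilon=C\rho/n$ and rescale by $n$. If this $\varepsilon$ exceeds $1$, use $\mathcal E_\rho(f)\le V(f)=nV(f^0)$ instead. ∎

**Proof of Theorem 2:** In case (a), $\rho=n/\kappa$, so $\mathcal E_\rho(f)=0$, and $V(f)\le\kappa n$. In case (b), both $R^3\mathcal E_\rho(f)$ and $V(f)/R$ are $O(n^{6/7})$. The exponential term in (5) is negligible in both cases. Theorem 1 gives the bounds on $\Delta$.

Now let $x^*$ be binary and $t\in(0,1)$. Thresholding at $t$ preserves equalities and never reverses inequalities. Since all functions in (2) are multiples of $|\cdot|$, the subgradients that certify the optimality of $\hat x$ also certify that $\{\hat x>t\}$ is a minimizer for the data $\{y>t\}$. These data satisfy I3 with the same $x^*$ and $S$. So (4) gives

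$$|\{\hat x>t\}\triangle\{x^*=1\}|\le4\Theta/\delta\qquad\text{for every }t\in(0,1).$$

Letting $t\downarrow0$ and $t\uparrow1$ shows that $|\{\hat x\ne x^*\}|\le8\Theta/\delta$. ∎

In the next proofs, $d(u)=r-|u-o|$ is the signed depth in $\Omega$, and $d_i=d(i+s)$. We use three consequences of convexity and evenness.

- Subgradients of $\varphi_e$ lie in $[-w_e,w_e]$ on $[-1/4,1/4]$, and are at least $w_e$ on $(1/4,\infty)$.
- The same holds for $\psi$, with $1$ in place of $w_e$.
- If $a+b>0$, the sum of a subgradient at $a$ and a subgradient at $b$ is nonnegative. If $a+b<0$, it is nonpositive.

**Proof of Lemma 4:** Suppose that $\hat x_j>1/2$. Put $i'=2j-i$ and

$$U=\{i:\hat x_i+\hat x_{i'}>1\}.$$

This set contains $j$, lies in $\Lambda$, and is invariant under $i\mapsto i'$.

Since $\Omega$ is convex and $j+s\notin\Omega$, one of the points $i+s$ and $i'+s$ lies outside $\Omega$. So $y_i+y_{i'}\le1$ for all $i$. By (6), $\sigma_i+\sigma_{i'}\le0$ on $U$. Also $\sigma_j\le-1$, since $y_j=0$. Thus the left side of (7) is negative.

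The map $(i,e)\mapsto(i',-e)$ permutes the terms on the right side. For each such term,

$$(\hat x_i-\hat x_{i+e})+(\hat x_{i'}-\hat x_{i'-e})>0,$$

because $i\in U$ and $i+e\notin U$. Hence $J_e(i)+J_{-e}(i')\ge0$, and the right side is nonnegative. This is a contradiction. ∎

**Proof of Proposition 1:** Put $\tau=1/(2+2\Sigma)$. Call a point $u$ *exposed* if $0\le d(u)\le\tau$ and

$$\sum_{e\in\mathcal N:\ |e\cdot\nu|\le\tau}w_e<1,\qquad\text{where }\nu=\frac{u-o}{|u-o|}.$$

By (8) and Markov's inequality, the last condition fails for a proportion at most $\tau\Sigma\le1/2$ of the directions. So the exposed points have area at least $cn\tau$.

Let $u=i+s$ be exposed and $i\in S$. Suppose that $\hat x_i>3/4$. Then $\sigma_i\le-1$, and $J_e(i)\ge-w_e$ for every $e$.

If $u+e\notin\Omega$, Lemma 4 gives $\hat x_i-\hat x_{i+e}>1/4$, and so $J_e(i)+J_{-e}(i)\ge0$. If both $u+e$ and $u-e$ lie in $\Omega$, then $|e\cdot\nu|\le\tau$. Hence $\sigma_i>-1$, a contradiction.

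Therefore $\hat x_i\le3/4$, whereas $x_i^*\ge7/8$. It follows that $\Delta\ge cpn\tau$. For the last claim, (8) gives $\Sigma\le8R$. ∎

**Proof of Proposition 2:** Take $n$ so large that $L\le n/32$ and $16n^{6/7}\le n/16$. On $\Omega$, the shaded disc satisfies

$$1-\frac dn\le f\le1-\frac d{2n}.$$

Put $t=1-3L/n$. Call $i$ *faulty* if $|\hat x_i-x_i^*|\ge L/n$. The expected number of faulty pixels is at most $\Delta n/L$.

Choose $k$ uniformly in $[L,2L]$, independently of everything else. Define

$$q_i=\begin{cases}3/4&\text{if }d_i\le k,\\ t&\text{if }d_i>k,\end{cases}\qquad U=\{i:\hat x_i>q_i\}.$$

We estimate both sides of (7).

*The left side.* On $U$ we have $y_i-\hat x_i<1/4$, so $\sigma_i\le1$. A pixel of $U$ with $d_i<0$ or $d_i\ge8L$ is faulty. Hence the left side has expectation at most $4\pi nL+\Delta n/L$.

*Negative terms on the right.* Suppose that $i\in U$, $i+e\notin U$ and $J_e(i)<0$. Then $q_i<\hat x_i\le\hat x_{i+e}\le q_{i+e}$. This forces

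$$d_i\le k<d_{i+e},\qquad 3/4<\hat x_i\le\hat x_{i+e}\le t.$$

So $J_e(i)\ge-w_e$. Also $i$ is faulty, because either $x_i^*=0$ or $x_i^*\ge t+L/n$. For fixed $i$ and $e$, the event $d_i\le k<d_{i+e}$ has probability at most $\min(|e|,L)/L$ over $k$. The negative terms thus have total expectation at least $-W\Delta n/L^2$.

*Positive terms on the right.* Fix $e$, and consider the pixels with $0\le d_i\le L$ and $d_{i+e}<0$. On every chord parallel to $e$ within distance $r/2$ of $o$, a final segment of length $\min(|e|,L)$ satisfies these conditions. So the expected number of such pixels is at least $r\min(|e|,L)$.

Discard those for which the error at $i$ or at $i+e$ is at least $1/8$. This removes at most $16\Delta$ pixels on average. For each of the others, $i\in U$, $i+e\notin U$ and $\hat x_i-\hat x_{i+e}>1/4$, so $J_e(i)\ge w_e$.

Since $\sum_ew_e\le W$, identity (7) yields

$$W\Big(\frac n4-16\Delta-\frac{\Delta n}{L^2}\Big)\le4\pi nL+\frac{\Delta n}L .$$

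If $\Delta\le n^{6/7}=L^2/16$, this gives $Wn/8\le13nL$. ∎

**Proof of Theorem 3:** We may assume that $\Delta\le n^{6/7}$. Put $M=L^{1/3}$. For $|e|>M$ we have $1/|e|\le\min(|e|,L)/M^2$. By (8) and Proposition 2,

$$\Sigma\le8M+W/M^2\le112L^{1/3}\le Cn^{1/7}.$$

Proposition 1 completes the proof. ∎

**Proof of Proposition 3:** Write $u=i+s=o+(r-d)\nu$.

*Weighted medians.* Normalize the weights to have sum $1$. Fix $d\in[0,p]$ and let $\nu$ be uniform. For $e\neq0$, the event $u+e\in\Omega$ implies $e\cdot\nu\le p$, which has probability at most $(1+p)/2$ by (8).

Given $i\in S$, the expected weight of the data equal to $1$ is therefore at most $(1-p)(1+p)/2$. By Markov's inequality, this weight is less than $1/2$ with probability at least $p^2$. The output is then $0$, while $x_i^*=1$. Integrating over $0\le d\le p$ gives $\Delta\ge cp^4n$.

*Filters of radius $R$.* Put $\tau=1/(32R)$, and note that $R^2/r\le\tau$. By (8), at least half of the directions $\nu$ satisfy $|e\cdot\nu|>2\tau$ for all $0<|e|\le R$. Fix such a direction and let $|d|\le\tau$.

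If $e\cdot\nu>2\tau$, then $u+e\notin\Omega$. If $e\cdot\nu<-2\tau$, then

$$|u+e-o|\le r-d+e\cdot\nu+R^2/r<r.$$

So, given $i\in S$, the law of the data in the window does not depend on $d$. The true value is $1$ for $d>0$ and $0$ for $d<0$. Hence the conditional expected errors at depths $d$ and $-d$ add up to at least $1$. Integration gives $\Delta\ge cpn\tau$. ∎

**Proof of Proposition 4:** Fix a nonzero smooth function $b\ge0$ supported in $[0,1]$, and let $M=\lceil C_1n^{2/3}\rceil$. Consider the region whose boundary has polar radius, about $o$,

$$r\Big(1+\gamma M^{-2}\sum_{k=0}^{M-1}\omega_k\,b\Big(\frac{M\theta}{2\pi}-k\Big)\Big),\qquad0\le\theta<2\pi,$$

and rotate it about $o$ by a uniform angle. The $\omega_k\in\{0,1\}$ are independent fair bits. For a small absolute constant $\gamma$, the rescaled boundaries are uniformly $C^2$-close to the circle of radius $1/4$. So the indicators of these regions belong to $\mathcal S_5$.

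Let $G_k$ be the set added when $\omega_k=1$. These sets are disjoint, and their total area is at least $cr^2/M^2$. A difference $e$ of two points of $G_k$ satisfies $|e|\le Cr/M$ and $|e\cdot\nu_k|\le Cr/M^2$, where $\nu_k$ is the direction of the bump. This direction is uniform. By (8), the probability that a nonzero lattice vector satisfies both conditions is at most $Cr^2/M^3$. This is at most $1/2$ when $C_1$ is large.

Averaging over $s$, the expected number of sampling points that are alone in their set $G_k$ is at least $cn^{2/3}$. If such a pixel belongs to $S$, its true value $\omega_k$ is independent of the data, even given $s$, $S$ and the rotation. The expected error at that pixel is then at least $1/2$. So the error averaged over these scenes is at least $cpn^{2/3}$. ∎

**Proof of Proposition 5:** Constants may depend on $p$ and $f^0$. For each square $B$ that meets $\Lambda$, let $G_B=B^++[0,1)^2$. We approximate $f$ on $G_B$ by a function $f^B$ with values in $[0,1]$ whose level sets are traces of half-planes. Put $a_B=\int_{G_B}|f-f^B|$, and let $v_B$ be the oscillation of $f^B$ on $G_B$. There are three cases.

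- The set $G_B$ does not meet the rescaled edge set $n\Gamma$. Take the first-order Taylor polynomial, truncated to $[0,1]$. Then $a_B\le Cm^4/n^2$ and $v_B\le Cm/n$. There are at most $Cn^2/m^2$ such squares.
- The set $G_B$ meets $n\Gamma$ and lies within distance $Cm$ of an endpoint. Take $f^B=0$. Then $a_B\le9m^2$, and the number of such squares is bounded.
- Otherwise $G_B$ meets a single arc. Take two constants separated by a tangent line. Then $a_B\le Cm^3/n$ and $v_B\le1$. There are at most $Cn/m$ such squares.

Hence $\sum_B(a_B+v_B)\le Cn^{2/3}$.

Let $M_B$ be the maximum of $2|A\cap S|-(1-\delta/2)|A|$ over the sets $A$ that are symmetric differences of two half-plane traces on $B^+$. There are at most $Cm^8$ such sets. Hoeffding's lemma and a union bound give $\mathbb P(M_B\ge\tau)\le Cm^8e^{-\delta\tau}$.

Put $H_t^*=\{i\in B^+:f^B(i+s)>t\}$, $A_t=H_t\triangle H_t^*$ and $b_t=|(\{x^*>t\}\cap B^+)\triangle H_t^*|$. The optimality of $H_t$ gives $|A_t|-2|A_t\cap S|\le2b_t$. Hence

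$$\tfrac\delta2|A_t|\le2b_t+M_B.$$

Outside a set of levels of measure $v_B$, the set $H_t^*$ is empty or equal to $B^+$. For such a level, if $A_t$ meets $B$, then it contains a corner square of $B^+$, so $|A_t|\ge m^2$. Therefore

$$\tfrac\delta4|A_t\cap B|\le2b_t+(M_B-\delta m^2/4)_+ .$$

Integrate over $t$, and use $\mathbb E\int_0^1b_t\,dt=a_B$. We obtain

$$\mathbb E\sum_{i\in B\cap\Lambda}|\tilde x_i-x_i^*|\le C\big(a_B+v_B\log m+m^8e^{-\delta^2m^2/4}\big).$$

Summing over $B$ completes the proof. ∎

## Notes

1. Cost-function (24) of [16] has the form (1), up to an additive constant and the treatment of the image border. We use a zero frame where [16] uses a free border.
2. The random offset is needed for a bound that is uniform over $\mathcal S_\kappa$. On a fixed grid, a contour of bounded curvature can run along a row of about $cn$ pixels and pass on either side of each of them. No method can then recover the corrupted pixels of that row.
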